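# DIRECTIONAL DERIVATIVES OF THE OPTIMAL VALUE FUNCTION IN INDEFINITE QUADRATIC PROGRAMMING WITHOUT REGULARITY OR BOUNDEDNESS ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** All the data of an indefinite quadratic program in $n$ variables, with linear constraints and finite optimal value, are perturbed along a ray with parameter $t$. We prove that the directional derivative of the optimal value is finite exactly when the value is right-continuous at $t=0$. It is then given by a min–sup formula in which solutions and Lagrange multipliers are replaced by vector polynomials in $1/t$ of degree at most $2n$ and $5n+1$. No constraint qualification, boundedness assumption or second-order condition is needed. When the perturbed values are finite, similar formulas give all the coefficients of their Laurent expansion. Under the Slater condition and a coercivity condition, the classical min–max formula always holds, with a quadratic remainder that is uniform in the direction.

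2020 *Mathematics Subject Classification.* 90C31, 90C20, 90C26.

*Key words and phrases.* Indefinite quadratic programming, optimal value function, directional derivative, multiplier chain, singular perturbation.

## 1. Introduction

By the theorem of M. Frank and P. Wolfe [10], a quadratic programming (QP) problem has a solution as soon as its optimal value is finite. The classical formulas for the rate of change of this value require considerably more. Our aim is a formula that is valid whenever the rate of change is finite.

Let $\Omega$ be the space of quadruples $\omega=(D,A,c,b)$, where $D\in R^{n\times n}$ is symmetric, $A\in R^{m\times n}$, $c\in R^n$ and $b\in R^m$. We study the problem

$$
\min f(x,c,D):=c^Tx+\tfrac12x^TDx\quad\text{subject to}\quad Ax\ge b. \tag{1}
$$

Its solution set is $Sol(\omega)$ and its optimal value is $\varphi(\omega)$, with $\varphi(\omega)=+\infty$ if the problem is infeasible. The Lagrangian

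$$
L(x,\lambda,\omega)=c^Tx+\tfrac12x^TDx+(b-Ax)^T\lambda
$$

is linear in $\omega$. Every $x\in Sol(\omega)$ has a nonempty multiplier set

$$
\Lambda(x,\omega)=\{\lambda\ge0:\ A^T\lambda=Dx+c,\ \lambda^T(Ax-b)=0\}.
$$

For such $x$ and $\lambda$ we call $(x,\lambda)$ an *optimal pair* of $\omega$. If $\varphi(\omega)$ is finite and $\omega^0=(D^0,A^0,c^0,b^0)\in\Omega$, we put

$$
\varphi'(\omega;\omega^0)=\lim_{t\downarrow0}\frac{\varphi(\omega+t\omega^0)-\varphi(\omega)}{t}.
$$

N. N. Tam [23, Theorem 4.1] proved the formula

$$
\varphi'(\omega;\omega^0)=\inf_{\bar x\in Sol(\omega)}\ \max_{\lambda\in\Lambda(\bar x,\omega)}L(\bar x,\lambda,\omega^0) \tag{2}
$$

under three assumptions:

- **(i)** $Az>b$ for some $z$ (the Slater condition).
- **(ii)** $Sol(D,A,0,0)=\{0\}$, that is, $v^TDv>0$ whenever $v\ne0$ and $Av\ge0$.
- **(G)** If $t_\nu\downarrow0$, $x^\nu\in Sol(\omega+t_\nu\omega^0)$ and $x^\nu\to\bar x\in Sol(\omega)$, then $\liminf_\nu t_\nu^{-1}(x^\nu-\bar x)^TD(x^\nu-\bar x)\ge0$.

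This theory is presented by G. M. Lee, N. N. Tam and N. D. Yen in [17], and quadratic constraints are treated in [20]. In nonlinear programming, formulas of type (2) are known under second-order conditions [1, 8], Hölder stability of solutions [19], constant rank conditions [4, 13, 15], or uniqueness of multipliers [5, 11]. These results also need some regularity of the constraints and some compactness of the perturbed solutions. For linear programs without the Slater condition, the limit of the perturbed value is identified in [2, 3] under boundedness, rank and extended Slater conditions.

We remove all three assumptions of Tam's theorem.

- Theorem 4.1 shows that (2) becomes valid, whenever $\varphi(\omega)$ is finite and $\varphi'(\omega;\omega^0)\neq-\infty$, once solutions and multipliers are replaced by *chains* of explicitly bounded degree. Examples show that (2) itself can fail without (i) and can fail without (ii).
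- Theorem 4.2 computes every Laurent coefficient of $t\mapsto\varphi(\omega+t\omega^0)$, assuming only that this function is finite for small $t>0$.
- Theorem 3.1 shows that (i) implies (G). Under (i) and (ii) alone we also obtain a second-order formula (Corollary 4.2) and a uniform quadratic remainder (Theorem 4.3).

Several tools are borrowed. Linear programming over the field of rational functions is due to R. G. Jeroslow [16], and Laurent expansions of perturbed linear programs are used in [9]. Reaching a global solution of (1) by Cramer's rule goes back to S. A. Vavasis [24]. Our chains are modelled on Jordan chains of matrix pencils. Lemma 2.4 is an inequality-constrained analogue of Wigner's $2k+1$ rule in perturbation theory.

We write $\omega_t=\omega+t\omega^0=(D_t,A_t,c_t,b_t)$ and

$$
\psi(t)=\varphi(\omega_t),\qquad f_t(x)=f(x,c_t,D_t),\qquad L_t(x,\lambda)=L(x,\lambda,\omega_t).
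$$

The gradient in $x$ is $\nabla L_t(x,\lambda)=D_tx+c_t-A_t^T\lambda$. A subscript $J$ selects the rows indexed by $J$.

The field of real rational functions of $t$ is denoted by $\mathbb F$. It is ordered by declaring $u\ge0$ if $u(t)\ge0$ for all small $t>0$. Vectors are compared componentwise, and $O(t^k)$ refers to $t\downarrow0$. The coefficient of $t^j$ in the Laurent series of $u$ at $0$ is $[u]_j$, and $u_{\le k}=\sum_{j\le k}[u]_jt^j$. Note that $u\ge0$ implies $u_{\le k}\ge0$.

Section 2 contains the lemmas. Section 3 introduces chains and settles the role of (G). The main results, the examples and a comparison with earlier work are in Section 4.

## 2. Lemmas

Besides the Frank–Wolfe theorem, we use three standard facts.

- A subset of $R$ defined by a first-order formula in polynomial inequalities is a finite union of points and intervals (the Tarski–Seidenberg theorem [6]).
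- Farkas' lemma, linear programming duality and Carathéodory's theorem for cones hold over every ordered field, in particular over $\mathbb F$ (cf. [16]).
- For a fixed consistent real system of linear equations and inequalities, the distance from a point to the solution set is at most a constant times the largest violation at that point (A. J. Hoffman [14]).

For $J\subset\{1,\dots,m\}$, let $K_J(\omega)$ be the polyhedron of pairs $(x,\lambda)$ satisfying

$$
Dx+c=A^T\lambda,\quad Ax\ge b,\quad A_Jx=b_J,\quad\lambda\ge0,\quad\lambda_i=0\ \ (i\notin J).
$$

**Lemma 2.1** (cf. [18]). *If $K_J(\omega)$ contains an optimal pair of $\omega$, then all its elements are optimal pairs.*

*Proof.* For two elements $(x,\lambda)$ and $(x',\lambda')$ we have

$$
f(x',c,D)-f(x,c,D)=\tfrac12(\lambda+\lambda')^TA(x'-x)=0.\qquad\square
$$

An *optimal arc* is a pair $(x,\lambda)\in\mathbb F^n\times\mathbb F^m$ such that $(x(t),\lambda(t))$ is an optimal pair of $\omega_t$ for all small $t>0$.

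**Lemma 2.2.** *Either $\psi(t)=+\infty$ for all small $t>0$, or $\psi(t)=-\infty$ for all small $t>0$, or there is an optimal arc with $(x,\lambda)=O(t^{-2n})$. In the last case $\psi$ coincides for small $t>0$ with a rational function whose numerator and denominator have degree at most $2n+1$ and $2n$, respectively. In particular $\psi=O(t^{-2n})$.*

*Proof.* Fix $t>0$ with $\psi(t)$ finite and take an optimal pair of $\omega_t$. By Carathéodory's theorem we may suppose that the support $J$ of its multiplier has at most $n$ elements. Then $K_J(\omega_t)$ is a nonempty polyhedron in at most $2n$ unknowns $(x,\lambda_J)$. By Lemma 2.1 it consists of optimal pairs.

A minimal face of this polyhedron is the solution set of some of its constraints written as equations [22, Theorem 8.4]. In that system choose a nonsingular square submatrix of maximal order, set the other unknowns to zero, and apply Cramer's rule. The result is an optimal pair of $\omega_t$.

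There are finitely many possible choices of $J$, rows and columns, and all entries of the system are affine in $t$. We therefore obtain finitely many candidates in $\mathbb F^n\times\mathbb F^m$. Each has numerators and a common nonzero denominator of degree at most $2n$, so it is $O(t^{-2n})$.

For each candidate, consider the set of $t>0$ at which it is defined and is an optimal pair. These sets, together with $\{\psi=+\infty\}$ and $\{\psi=-\infty\}$, cover $(0,\infty)$. By the Tarski–Seidenberg theorem one of them contains an interval $(0,\varepsilon)$. Finally, along an optimal arc the optimality conditions give $\psi=\frac12(c_t^Tx+b_t^T\lambda)$, which proves the assertions on $\psi$. $\square$

**Lemma 2.3.** *Let $B\in\mathbb F^{l\times n}$ and $w\in\mathbb F^l$. If $Bv\ge w$ has no solution $v\in\mathbb F^n$ with $v=O(1)$, then there is $\mu\in\mathbb F^l$ such that*

$$
\mu\ge0,\qquad B^T\mu=O(t),\qquad w^T\mu=1.
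$$

*Proof.* If the system has no solution at all, Farkas' lemma gives such a $\mu$ with $B^T\mu=0$. Otherwise the linear program

$$
\min\{\rho:\ Bv\ge w,\ -\rho\le v_i\le\rho\ \text{ for all }i\}
$$

over $\mathbb F$ has an optimal solution. Its value $\rho^*$ is positive and is not $O(1)$, so $1/\rho^*=O(t)$. By duality there is $\mu^*\ge0$ with $\sum_i|(B^T\mu^*)_i|\le1$ and $w^T\mu^*=\rho^*$. Take $\mu=\mu^*/\rho^*$. $\square$

The next lemma is the key step. Its data are integers $j,k$ with $j\le2k+1$, a vector $y\in\mathbb F^n$, a function $P\in\mathbb F$, and a set $J\subset\{1,\dots,m\}$ such that

$$
(A_ty-b_t)_i\ \text{ is positive and is not }O(t^{k+1})\quad\text{for every }i\notin J. \tag{3}
$$

We say that $\lambda\in\mathbb F^m$ *certifies* a real number $\gamma$ if $\lambda\ge0$, $\lambda$ vanishes outside $J$, and

$$
\nabla L_t(y,\lambda)=O(t^{j-k}),\qquad L_t(y,\lambda)=P+\gamma t^j+O(t^{j+1}). \tag{4}
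$$

Let $\Gamma$ be the set of certified numbers. We do not assume that $y(t)$ is feasible, or even close to the feasible set.

**Lemma 2.4.** (a) *If $\Gamma\ne\emptyset$, then*

$$
\limsup_{t\downarrow0}t^{-j}\big(\psi(t)-P(t)\big)\le\sup\Gamma.
$$

(b) *Let $(x,\lambda)$ be an optimal arc with $x-y=O(t^{k+1})$, and suppose that $\psi=P+\gamma^*t^j+O(t^{j+1})$. Then $\gamma^*=\max\Gamma$.*

*Proof.* (a) We may assume that $\sup\Gamma<\infty$. Fix a real number $\gamma>\sup\Gamma$ and put

$$
g=D_ty+c_t,\qquad s=A_ty-b_t,\qquad\eta=f_t(y)-P-\gamma t^j.
$$

We claim that the system

$$
t^{k+1-j}(A_tv)_J\ge-t^{-j}s_J,\qquad-t^{k+1-j}g^Tv\ge t^{-j}\eta \tag{5}
$$

has a solution $v=O(1)$. If it has none, Lemma 2.3 provides $\mu\in\mathbb F^m$ and $\theta\in\mathbb F$, both nonnegative, such that $\mu$ vanishes outside $J$ and

$$
\theta g-A_t^T\mu=O(t^{j-k}),\qquad\theta\eta-s^T\mu=t^j.
$$

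Let $\hat\lambda$ certify some $\hat\gamma\in\Gamma$, and put $\kappa=\gamma-\hat\gamma>0$. By (4),

$$
g-A_t^T\hat\lambda=O(t^{j-k}),\qquad\eta-s^T\hat\lambda=-\kappa t^j+O(t^{j+1}).
$$

The vector $\lambda=(\hat\lambda+\kappa\mu)/(1+\kappa\theta)$ is nonnegative and vanishes outside $J$. Moreover,

$$
\begin{aligned}
(1+\kappa\theta)(g-A_t^T\lambda)&=(g-A_t^T\hat\lambda)+\kappa(\theta g-A_t^T\mu)=O(t^{j-k}),\\
(1+\kappa\theta)(\eta-s^T\lambda)&=(\eta-s^T\hat\lambda)+\kappa(\theta\eta-s^T\mu)=O(t^{j+1}).
\end{aligned}
$$

Since $1+\kappa\theta\ge1$, it follows that $\lambda$ certifies $\gamma$. This contradicts $\gamma>\sup\Gamma$ and proves the claim.

Put $z=y+t^{k+1}v$. The constraints $A_tz\ge b_t$ with indices in $J$ hold by (5), and the others hold by (3). Using (5) again and $2k+2\ge j+1$, we obtain for small $t>0$

$$
\psi(t)\le f_t(z)=f_t(y)+t^{k+1}g^Tv+O(t^{2k+2})\le P+\gamma t^j+O(t^{j+1}).
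$$

Now let $\gamma\downarrow\sup\Gamma$.

(b) Suppose that $\lambda'\ge0$ and $\nabla L_t(y,\lambda')=O(t^{j-k})$. Then

$$
\begin{aligned}
\psi=f_t(x)\ge L_t(x,\lambda')&=L_t(y,\lambda')+\nabla L_t(y,\lambda')^T(x-y)+\tfrac12(x-y)^TD_t(x-y)\\
&=L_t(y,\lambda')+O(t^{j+1}).
\end{aligned} \tag{6}
$$

Hence every element of $\Gamma$ is at most $\gamma^*$.

By (3), the constraints outside $J$ are inactive at $x$, so $\lambda$ vanishes outside $J$. Also $\nabla L_t(y,\lambda)=D_t(y-x)=O(t^{k+1})$, and $k+1\ge j-k$. For $\lambda'=\lambda$ the inequality in (6) is an equality. Thus $\lambda$ certifies $\gamma^*$. $\square$

**Lemma 2.5.** *Let $B$ be a polynomial matrix whose minors have degree at most $d$. If $\lambda\ge0$ is a vector over $\mathbb F$ with $B^T\lambda=O(t^{-p})$, then there is $\lambda'\ge0$ with $B^T\lambda'=B^T\lambda$ and $\lambda'=O(t^{-p-d})$.*

*Proof.* By Carathéodory's theorem, choose $\lambda'$ supported on rows of $B$ that are linearly independent over $\mathbb F$. Its nonzero components are obtained from components of $B^T\lambda$ by inverting a square submatrix of $B^T$. The adjugate of this submatrix is polynomial, and its determinant is a nonzero polynomial of degree at most $d$. So the inverse is $O(t^{-d})$. $\square$

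The last lemma is standard (cf. [23, Lemmas 2.2 and 2.4]).

**Lemma 2.6.** *Let $\omega^\nu=(D^\nu,A^\nu,c^\nu,b^\nu)\to\omega$ as $\nu\to\infty$.*

(a) *Under* (ii), *if $A^\nu x^\nu\ge b^\nu$ and the values $f(x^\nu,c^\nu,D^\nu)$ are bounded above, then $\{x^\nu\}$ is bounded.*

(b) *Under* (i), *let $(x^\nu,\lambda^\nu)$ be optimal pairs of $\omega^\nu$. If $\{x^\nu\}$ is bounded, which is the case when* (ii) *also holds, then $\{\lambda^\nu\}$ is bounded and all cluster points of the pairs are optimal pairs of $\omega$.*

*Proof.* (a) Otherwise, along a subsequence, $\|x^\nu\|\to\infty$ and $x^\nu/\|x^\nu\|\to v\neq0$. Then $Av\ge0$ and $v^TDv\le0$, contrary to (ii).

(b) Any $z$ with $Az>b$ is feasible for large $\nu$. The optimal values are therefore bounded above, and (a) applies if (ii) holds. The identity

$$
(\lambda^\nu)^T(A^\nu z-b^\nu)=(D^\nu x^\nu+c^\nu)^T(z-x^\nu)
$$

bounds $\lambda^\nu$. A cluster point $(\bar x,\bar\lambda)$ satisfies the optimality conditions at $\omega$, and $f(\bar x,c,D)\le f(z,c,D)$ for all such $z$. These points $z$ are dense in the feasible set, so $\bar x\in Sol(\omega)$. $\square$

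## 3. Chains and condition (G)

Throughout this section $\varphi(\omega)$ is finite. A *chain* is a vector polynomial in $1/t$,

$$
y=y^{[0]}+y^{[1]}t^{-1}+\dots+y^{[p]}t^{-p},
$$

and its degree is its degree in $1/t$. Coefficients beyond the degree are zero. A chain is nonnegative if and only if each component is zero or has a positive last nonzero coefficient.

For a chain $y$ in $R^n$ we have $A_ty-b_t=\sigma-tr$, where $r=b^0-A^0y^{[0]}$ and $\sigma$ is the chain with coefficients

$$
\sigma^{[0]}=Ay^{[0]}+A^0y^{[1]}-b,\qquad\sigma^{[l]}=Ay^{[l]}+A^0y^{[l+1]}\quad(l\ge1).
$$

**Definition 3.1.** A chain $\lambda$ in $R^m$ is a *multiplier chain* for $y$ if the following conditions hold.

(C1) $\sigma\ge0$, $\lambda\ge0$, and for each $i$ at least one of $\sigma_i,\lambda_i$ is identically zero.

(C2) The coefficients satisfy

$$
\begin{aligned}
A^T\lambda^{[0]}+(A^0)^T\lambda^{[1]}&=Dy^{[0]}+D^0y^{[1]}+c,\\
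A^T\lambda^{[l]}+(A^0)^T\lambda^{[l+1]}&=Dy^{[l]}+D^0y^{[l+1]}\qquad(l\ge1).
\end{aligned}
$$

(C3) The Laurent polynomial $f_t(y)+t\,r^T\lambda$ has no negative powers of $t$, and its constant term is $\varphi(\omega)$.

We denote the set of multiplier chains by $M(y)$. The set of *solution chains* is $S=\{y:M(y)\ne\emptyset\}$.

**Remark 3.1.** For constant $y$ and $\lambda$, conditions (C1)–(C3) say exactly that $(y,\lambda)$ is an optimal pair. Thus $\emptyset\neq Sol(\omega)\subset S$. For fixed $y$, conditions (C2) and (C3) are linear equations in the coefficients of $\lambda$.

**Remark 3.2.** Let $y=\bar x\in Sol(\omega)$ and $I=\{i:(A\bar x)_i=b_i\}$. Then $M(\bar x)$ consists of the nonnegative chains that vanish outside $I$ and satisfy

$$
\begin{gathered}
A^T\lambda^{[0]}+(A^0)^T\lambda^{[1]}=D\bar x+c,\\
A^T\lambda^{[l]}+(A^0)^T\lambda^{[l+1]}=0,\qquad(b^0-A^0\bar x)^T\lambda^{[l]}=0\qquad(l\ge1).
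\end{gathered} \tag{7}
$$

**Proposition 3.1.** *Let $y\in S$ have degree at most $p$, where $p\ge0$. Let $\Gamma$ be the set of Lemma 2.4 for $j=1$, $k=0$, $P=\varphi(\omega)$ and $J=\{i:\sigma_i=0\}$. Then*

$$
\Gamma=\{L(y^{[0]},\lambda^{[0]},\omega^0):\ \lambda\in M(y)\}.
$$

*Every element of this set is attained by a multiplier chain of degree at most $2p+n+1$, and of degree at most $n$ if $y\in Sol(\omega)$.*

*Proof.* Condition (3) holds because $\sigma\ge0$. For a chain $\lambda$ satisfying (C1), conditions (C2) and (C3) mean that $\nabla L_t(y,\lambda)=O(t)$ and $L_t(y,\lambda)=\varphi(\omega)+O(t)$. Furthermore,

$$
L_t(y,\lambda)=L(y,\lambda,\omega)+tL(y,\lambda,\omega^0),
$$

and both Lagrangians on the right are polynomials in $1/t$. Hence $[L_t(y,\lambda)]_1=L(y^{[0]},\lambda^{[0]},\omega^0)$. So $M(y)$ is precisely the set of chains that certify a number, and that number is $L(y^{[0]},\lambda^{[0]},\omega^0)$.

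Now let $\lambda\in\mathbb F^m$ certify $\gamma$. Since $L_t(y,\lambda)=f_t(y)+t\,r^T\lambda$, the relations (4) involve $\lambda$ only through $B^T\lambda_J$, where $B=\big((A_t)_J,\ r_J\big)$. They give

$$
A_t^T\lambda=O(t^{-p}),\qquad r^T\lambda=O(t^{-2p-1}).
$$

If $y\in Sol(\omega)$, then $f_t(y)=\varphi(\omega)+O(t)$ and both expressions are $O(1)$.

The last column of $B$ is constant, so its minors have degree at most $n$. By Lemma 2.5 we may suppose that $\lambda=O(t^{-2p-n-1})$, or $\lambda=O(t^{-n})$ if $y\in Sol(\omega)$. Replacing $\lambda$ by $\lambda_{\le0}$ preserves nonnegativity, changes $\nabla L_t$ by $O(t)$, and changes $L_t$ by $O(t^2)$. Thus the chain $\lambda_{\le0}$ certifies $\gamma$. $\square$

The hypothesis of the next proposition is B. Gollan's directional regularity condition [12].

**Proposition 3.2.** *In the notation of Remark 3.2, suppose that*

$$
A_Iv>(b^0-A^0\bar x)_I\quad\text{for some }v\in R^n. \tag{8}
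$$

*Then $M(\bar x)=\Lambda(\bar x,\omega)$, and $L(\bar x,\cdot,\omega^0)$ attains its maximum on this set. Condition* (i) *implies* (8).

*Proof.* Suppose that $\lambda\in M(\bar x)$ has degree $q\ge1$. The vector $\lambda^{[q]}$ is nonzero, nonnegative and supported in $I$. By (7), $(Av-r)^T\lambda^{[q]}=0$, which contradicts (8). So all multiplier chains are constant.

On the polyhedron $\Lambda(\bar x,\omega)$ we have $r^T\lambda\le(D\bar x+c)^Tv$, so the maximum is attained. If $Az>b$, then (8) holds with $v=\tau(z-\bar x)$ for large $\tau$. $\square$

We now show that condition (G) is redundant in Tam's theorem.

**Theorem 3.1.** *Assume* (i). *If $t_\nu\downarrow0$, $x^\nu\in Sol(\omega+t_\nu\omega^0)$ and $x^\nu\to\bar x$, then*

$$
t_\nu^{-1}(x^\nu-\bar x)^TD(x^\nu-\bar x)\to0.
$$

*In particular,* (G) *holds.*

*Proof.* Choose multipliers $\lambda^\nu$ for $x^\nu$. By Lemma 2.6, every subsequence has a further subsequence along which $\lambda^\nu\to\bar\lambda\in\Lambda(\bar x,\omega)$ and the active set $J$ of $x^\nu$ is fixed. It suffices to argue along such a subsequence. For $u^\nu=x^\nu-\bar x$ we have

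$$
\begin{aligned}
Du^\nu&=A^T(\lambda^\nu-\bar\lambda)+t_\nu\big((A^0)^T\lambda^\nu-D^0x^\nu-c^0\big),\\
A_Ju^\nu&=t_\nu(b^0-A^0x^\nu)_J.
\end{aligned}
$$

Since $\lambda^\nu-\bar\lambda$ vanishes outside $J$,

$$
\frac{(u^\nu)^TDu^\nu}{t_\nu}=(\lambda^\nu-\bar\lambda)^T(b^0-A^0x^\nu)+(u^\nu)^T\big((A^0)^T\lambda^\nu-D^0x^\nu-c^0\big)\to0.\qquad\square
$$

## 4. Directional differentiability of the function $\varphi(\cdot)$

Our main result uses none of the conditions (i), (ii) and (G).

**Theorem 4.1.** *Let $\omega,\omega^0\in\Omega$, and let $\varphi(\omega)$ be finite.*

(a) *The limit $\varphi'(\omega;\omega^0)$ exists in $[-\infty,+\infty]$. It is finite if and only if $\varphi(\omega+t\omega^0)\to\varphi(\omega)$ as $t\downarrow0$.*

(b) *If $\varphi'(\omega;\omega^0)\ne-\infty$, or equivalently if $\liminf_{t\downarrow0}\varphi(\omega+t\omega^0)\ge\varphi(\omega)$, then*

$$
\varphi'(\omega;\omega^0)=\min_{y\in S}\ \sup_{\lambda\in M(y)}\Big((c^0)^Ty^{[0]}+\tfrac12(y^{[0]})^TD^0y^{[0]}+(b^0-A^0y^{[0]})^T\lambda^{[0]}\Big). \tag{9}
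$$

*The formula remains valid if $y$ is restricted to degree at most $2n$ and $\lambda$ to degree at most $5n+1$. If the derivative is finite, the supremum is attained for some minimizing $y$.*

*Proof.* By Lemma 2.2, for small $t>0$ the function $\psi$ is identically $+\infty$, identically $-\infty$, or rational. So it has a limit $\psi(0+)$ in $[-\infty,+\infty]$. If $\psi(0+)\ne\varphi(\omega)$, the derivative is infinite, with the sign of $\psi(0+)-\varphi(\omega)$. If $\psi(0+)=\varphi(\omega)$, then $\psi$ is rational without a pole at $0$, and

$$
\psi(t)=\varphi(\omega)+t\varphi'(\omega;\omega^0)+O(t^2) \tag{10}
$$

with a finite derivative. This proves (a) and the equivalence in (b). We prove (9) in two steps.

1) Lemma 2.4(a) and Proposition 3.1 give, for every $y\in S$,

$$
\varphi'(\omega;\omega^0)\le\sup_{\lambda\in M(y)}L(y^{[0]},\lambda^{[0]},\omega^0). \tag{11}
$$

Since $S\supset Sol(\omega)\ne\emptyset$, this proves (9) when the derivative is $+\infty$.

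2) Suppose that the derivative is finite. Take the optimal arc $(x,\lambda)$ of Lemma 2.2 and put $y=x_{\le0}$. This is a chain of degree at most $2n$, and $x-y=O(t)$. Therefore $\sigma=(A_tx-b_t)_{\le0}\ge0$, and (3) holds for $k=0$ and $J=\{i:\sigma_i=0\}$.

Apply Lemma 2.4(b) with $j=1$ and $P=\varphi(\omega)$. By (10), $\max\Gamma=\varphi'(\omega;\omega^0)$. Truncating a certificate, as at the end of the proof of Proposition 3.1, gives a multiplier chain for $y$. Thus $y\in S$, and Proposition 3.1 shows that equality holds in (11), with the supremum attained.

The bound on the degree of $\lambda$ follows from Proposition 3.1 with $p=2n$. $\square$

Under (ii), only the multipliers need to be replaced by chains.

**Corollary 4.1.** *Suppose that Problem* (1) *is feasible and* (ii) *holds. Then, for every $\omega^0$,*

$$
\varphi'(\omega;\omega^0)=\min_{\bar x\in Sol(\omega)}\ \sup_{\lambda\in M(\bar x),\ \deg\lambda\le n}L(\bar x,\lambda^{[0]},\omega^0)\ \in R\cup\{+\infty\}, \tag{12}
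$$

*where $M(\bar x)$ is described in Remark 3.2. If in addition* (8) *holds at every solution, in particular if* (i) *holds, then the derivative is finite and is given by* (2), *with the infimum attained.*

*Proof.* By Lemma 2.6(a), $\varphi(\omega)$ is finite. Suppose that $\psi(0+)<\alpha<\varphi(\omega)$. Then there are $t_\nu\downarrow0$ and feasible points of $\omega_{t_\nu}$ with values below $\alpha$. By the same lemma they have a cluster point. It is feasible for $\omega$ and has value at most $\alpha$, which is impossible. So Theorem 4.1(b) applies.

If the derivative is finite, the component $x$ of the optimal arc is bounded, again by Lemma 2.6(a). The minimizing chain in step 2) is then the constant $x(0)\in Sol(\omega)$. If the derivative is $+\infty$, every solution is minimizing by (11). Propositions 3.1 and 3.2 give the remaining assertions. $\square$

The following examples show that both kinds of chains are needed.

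**Example 4.1.** Consider

$$
\min\ x_1-\tfrac t2x_1^2+\tfrac12x_2^2\quad\text{subject to}\quad x_1\ge0,\quad-tx_1+tx_2\ge-2,\quad-x_2\ge-t.
$$

At $t=0$, conditions (i) and (G) hold. The only solution is $0$, its only multiplier is $(1,0,0)^T$, and the right-hand side of (2) equals $0$.

For $0<t<1$ the objective is concave in $x_1$, so it suffices to consider $x_1=0$ and $x_1=2/t+x_2$. The first choice gives nonnegative values. The second gives $-x_2+\frac{1-t}2x_2^2$, which is smallest at $x_2=t$. Hence

$$
\psi(t)=-t+\tfrac12t^2-\tfrac12t^3,\qquad\varphi'(\omega;\omega^0)=-1.
$$

Formula (9) attains this value at the solution chain $y=(2/t,0)^T$. Indeed,

$$
M(y)=\{(0,\ 1/t+\beta,\ 1)^T:\ \beta\in R\},
$$

and each of these chains gives $(b^0)^T\lambda^{[0]}=-1$.

**Example 4.2.** Minimize $x_n$ over the cube $[-1,1]^n$ subject to

$$
tx_1\ge0,\qquad tx_i-x_{i-1}\ge0\quad(2\le i\le n),\qquad x_n\ge-t.
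$$

Condition (ii) holds, and $\psi(t)=0$ for all $t\ge0$. Thus the derivative is $0$.

At $\bar x=0$, denote the multiplier components of the displayed constraints by $\lambda_1,\dots,\lambda_n,\mu$. Condition (C3) forces $\mu$ to be constant, and (C2) reads

$$
t\lambda_i=\lambda_{i+1}+O(t)\quad(i<n),\qquad t\lambda_n=1-\mu+O(t).
$$

The objective in (12) is $-\mu$. If $\mu\ne1$, then $\lambda_n$ has degree $1$, and consequently $\lambda_1$ has degree $n$. Using only chains of degree less than $n$ would therefore give a value at most $-1$. So (2) fails here, and the bound $n$ in (12) is sharp for every $n$.

The same method determines the poles, the one-sided limit and all higher-order terms of $\psi$. In the next theorem $\varphi(\omega)$ may be infinite.

**Theorem 4.2.** *Suppose that $\psi(t)$ is finite for all small $t>0$. Then $\psi(t)=\sum_{j\ge-2n}\psi_jt^j$ for small $t>0$, and the coefficients are determined recursively as follows. Given $j\ge-2n$, put $k=\lfloor j/2\rfloor$. Let $Y_j$ be the space of Laurent polynomials in $R^n$ with exponents between $-2n$ and $k$. For $y\in Y_j$, let $M_j(y)$ be the set of nonnegative Laurent polynomials $\lambda$ in $R^m$, with exponents between $-5n-1$ and $j+2n$, such that*

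$$
\nabla L_t(y,\lambda)=O(t^{j-k}),\qquad L_t(y,\lambda)=\sum_{i<j}\psi_it^i+O(t^j).
$$

*Then*

$$
\psi_j=\min_{y\in Y_j,\ M_j(y)\ne\emptyset}\ \ \sup_{\lambda\in M_j(y)}[L_t(y,\lambda)]_j. \tag{13}
$$

*The coefficients with $j\le4n+1$ determine $\psi(t)$ exactly for small $t>0$.*

*Proof.* The expansion follows from Lemma 2.2. For $y\in Y_j$, let $\Gamma$ be the set of Lemma 2.4 with $P=\sum_{i<j}\psi_it^i$ and $J=\{1,\dots,m\}$. We claim that

$$
\Gamma=\{[L_t(y,\lambda)]_j:\ \lambda\in M_j(y)\}.
$$

The inclusion $\supset$ is clear. Conversely, let $\lambda$ certify $\gamma$. Since $y=O(t^{-2n})$ and $j-k\ge-n$, the relations (4) give $A_t^T\lambda=O(t^{-2n})$ and

$$
b_t^T\lambda=L_t(y,\lambda)-f_t(y)+y^TA_t^T\lambda=O(t^{-4n}).
$$

The minors of $(A_t,b_t)$ have degree at most $n+1$. By Lemma 2.5 we may suppose that $\lambda=O(t^{-5n-1})$. Replacing $\lambda$ by $\lambda_{\le j+2n}$ changes $L_t$ by $O(t^{j+1})$ and $\nabla L_t$ by $O(t^{j+2n+1})$, so (4) is preserved. This proves the claim.

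By Lemma 2.4(a), every supremum in (13) is at least $\psi_j$. By Lemma 2.4(b), equality holds for $y=x_{\le k}$, where $x$ comes from the optimal arc of Lemma 2.2.

Finally, the difference of two distinct rational functions with the degree bounds of Lemma 2.2 has a nonzero numerator of degree at most $4n+1$. It is therefore not $O(t^{4n+2})$. $\square$

Under (i) and (ii), the second-order term takes the form that is known under second-order sufficient conditions [1, 8]. No such condition is required here.

Let $S_1$ be the set of minimizers in (2). For $\bar x\in S_1$, let $\Lambda_1(\bar x)$ be the set of maximizers in (2). With $I$ the active set of $\bar x$ and $r=b^0-A^0\bar x$, let $V(\bar x)$ be the solution set of the linear program

$$
\min\{(D\bar x+c)^Tv:\ A_Iv\ge r_I\}.
$$

Its dual solution set is $\Lambda_1(\bar x)$.

**Corollary 4.2.** *Under* (i) *and* (ii) *we have $\psi(t)=\varphi(\omega)+t\varphi'(\omega;\omega^0)+t^2\psi_2+O(t^3)$, where*

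$$
\psi_2=\min_{\bar x\in S_1,\ v\in V(\bar x)}\ \max_{\lambda\in\Lambda_1(\bar x)}\Big(\tfrac12v^TDv+\big(D^0\bar x+c^0-(A^0)^T\lambda\big)^Tv\Big).
$$

*Proof.* Fix $\bar x\in S_1$ and $v\in V(\bar x)$, and let $Q(\lambda)$ be the expression being maximized. Apply Lemma 2.4 with $j=2$, $k=1$ and

$$
y=\bar x+tv,\qquad P=\varphi(\omega)+t\varphi'(\omega;\omega^0),\qquad J=\{i\in I:(Av)_i=r_i\}.
$$

Condition (3) holds because $A_ty-b_t=(A\bar x-b)+t(Av-r)+t^2A^0v$.

Each $\lambda\in\Lambda_1(\bar x)$ vanishes outside $J$ by complementary slackness, and direct expansion shows that it certifies $Q(\lambda)$. Conversely, let $\lambda$ be any certificate. We have $A_t^T\lambda=O(1)$, and $A_J(z-\bar x)>0$ for a Slater point $z$. Hence $\lambda=O(1)$. Its value $\lambda(0)$ is a multiplier supported in $J$, so it belongs to $\Lambda_1(\bar x)$. Since $(A_ty-b_t)_J=O(t^2)$, we also have $L_t(y,\lambda)=L_t(y,\lambda(0))+O(t^3)$.

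Thus $\Gamma=Q(\Lambda_1(\bar x))$, which is compact by (i). Lemma 2.4(a) gives $\psi_2\le\max\Gamma$.

Now expand the optimal arc as $x=\bar x+tv+O(t^2)$. The proof of Corollary 4.1 shows that $\bar x\in S_1$. Feasibility gives $A_Iv\ge r_I$, and

$$
\varphi'(\omega;\omega^0)=(D\bar x+c)^Tv+f(\bar x,c^0,D^0).
$$

By (2) and duality, $v\in V(\bar x)$. For this pair Lemma 2.4(b) gives equality. $\square$

So far the direction has been fixed. Conditions (i) and (ii) are known to characterize continuity of $\varphi$ at points where it is finite (see [17]). We show that they yield an expansion that is uniform in the direction. The use of Hoffman's bound on the sets $K_J$ follows S. M. Robinson [21].

**Theorem 4.3.** *Let $\varphi(\omega)$ be finite. Then $\varphi'(\omega;h)$ is finite for every $h\in\Omega$ if and only if* (i) *and* (ii) *hold. In that case there are $C,\delta>0$ such that, for all $\|h\|\le\delta$,*

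$$
|\varphi(\omega+h)-\varphi(\omega)-\varphi'(\omega+h;h)|\le C\|h\|^2, \tag{14}
$$

$$
|\varphi(\omega+h)-\varphi(\omega)-\varphi'(\omega;h)|\le C\|h\|^2. \tag{15}
$$

*Proof.* If (i) fails, increasing every component of $b$ by $t>0$ makes the problem infeasible. If (ii) fails, subtracting $t$ times the identity from $D$ makes it unbounded below. Together with Corollary 4.1, this proves the equivalence.

Assume (i) and (ii). Both persist near $\omega$, the second by compactness of the unit sphere. For small $\delta$, the optimal pairs $(x,\lambda)$ of $\omega+h$ with $\|h\|\le\delta$ are uniformly bounded. Moreover, if $J$ is the active set of $x$, then $K_J(\omega)$ contains an optimal pair of $\omega$. Indeed, if either statement failed for arbitrarily small $h$, a sequence with fixed $J$ would contradict Lemma 2.6(b).

Such a pair violates the system defining $K_J(\omega)$ by $O(\|h\|)$. There are finitely many sets $J$, so Hoffman's bound gives $(\bar x,\bar\lambda)\in K_J(\omega)$ at distance $O(\|h\|)$ from $(x,\lambda)$, with a uniform constant. By Lemma 2.1, $\bar x\in Sol(\omega)$. Since $\lambda^T(A\bar x-b)=0$,

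$$
\begin{aligned}
\varphi(\omega+h)-\varphi(\omega)-L(x,\lambda,h)&=L(x,\lambda,\omega)-f(\bar x,c,D)\\
&=(\bar\lambda-\lambda)^TA(x-\bar x)+\tfrac12(x-\bar x)^TD(x-\bar x)\\
&=O(\|h\|^2).
\end{aligned}
$$

By Corollary 4.1 at $\omega+h$, the pair can be chosen so that $L(x,\lambda,h)=\varphi'(\omega+h;h)$. This proves (14).

Put $q(t)=t^{-1}\big(\varphi(\omega+th)-\varphi(\omega)\big)$ for $0<t\le1$. This function is continuous, because $\varphi$ has finite derivatives in the directions $\pm h$ at each point of the segment. Its right derivative is

$$
t^{-2}\big(\varphi'(\omega+th;th)-\varphi(\omega+th)+\varphi(\omega)\big),
$$

which has absolute value at most $C\|h\|^2$ by (14). The mean value inequality for right derivatives gives $|q(1)-q(t)|\le C\|h\|^2$. Letting $t\downarrow0$ yields (15). $\square$

We close by comparing these results with earlier ones. Theorem 4.1 of [23] is contained in the last assertion of Corollary 4.1, and hence so are the consequences of [1] and [19] that are derived in [23].

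Even under (i) and (ii), the constant rank and uniqueness hypotheses mentioned in the introduction may fail. For instance, minimize $x_1+\frac12x_1x_2$ subject to $0\le x_1\le1$, $|x_2|\le1$ and $x_1+tx_2\ge0$. At $t=0$ the solutions form a segment and none has a unique multiplier. The rank of the active gradients at the origin also changes with $t$.

In Examples 4.1 and 4.2 the derivative lies outside the bounds of J. Gauvin and F. Dubeau [11], which are built from ordinary solutions and multipliers. Their hypotheses fail there, while (9) gives the exact value.

Finally, semialgebraic arguments alone give the existence of the extended-valued limit in Theorem 4.1(a). For locally Lipschitz semialgebraic functions they also give semismoothness with some unspecified exponent greater than $1$ [7]. Theorem 4.3 gives the exponent $2$, which cannot be increased, as the identity $\min_{|x|\le1}(\frac12x^2+hx)=-\frac12h^2$ for $|h|\le1$ shows.
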